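# Wireless Powered Cooperative Edge Computing With Any Number of Users: Optimal Regenerative TDMA When the Energy Signal Can Echo the Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a mobile edge computing (MEC) system in which an access point (AP) powers $K$ users by wireless power transfer (WPT), and the users relay one another's offloaded data. Hu, Wong and Yang optimized one decode-and-forward protocol for two users. We minimize the AP's transmit energy, under a power cap and in the long-block limit, for any $K$ and over all regenerative time-division protocols, that is, protocols in which no node forwards noise. A convex program of size $O(K^2)$ gives a lower bound. The bound is attained if the AP echoes decoded bits on its energy signal and the downlink satisfies an explicit inequality. Under strict feasibility, the optimal offloading decisions follow thresholds computed by a shortest-path recursion. If the energy signal carries no data, a second program of the same size gives a protocol that is optimal among regenerative protocols for $K\le2$. For every $K$, it matches the energy of every regenerative protocol once its link rates are multiplied by $(1+o(1))\ln K$. This factor is asymptotically tight for that design.

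**Index Terms**—Mobile edge computing, wireless power transfer, user cooperation, decode-and-forward, cut-set bound.

## I. INTRODUCTION

MEC lets a small device hand its computation to a nearby server, and WPT lets the AP supply the energy for doing so. A distant user, however, pays for path loss twice, first when harvesting and again when offloading. Relaying reduces this penalty. With many users, a design must choose the relays, their decoding order and the splitting of data, in addition to powers and times.

### A. Prior Works

User cooperation against the doubly near-far effect was studied in [2], and non-cooperative multiuser WPT-MEC in [3]. Hu, Wong and Yang [1] combined the two for one near and one far user. Their main theorem gives threshold offloading decisions and powers for a fixed decode-and-forward (DF) protocol, and they suggest pairing for larger systems. Related designs cover three nodes [4], [5], one user with several computing helpers [6], and dynamically formed pairs [7]. Each optimizes within a prescribed protocol.

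Longer DF routes are studied as accumulative routing. For a given decoding order and fixed powers, resource allocation is a linear program [8]. The exact algorithms in [9] enumerate relay subsets, and the energy-accumulation problem is NP-complete [10]. Path selection is studied further in [11]. The region of a family of DF schemes is characterized in [12]. For erasure networks, destination acknowledgments suffice to attain the cut-set bound [13]. We know of no earlier determination of the minimum WPT-MEC energy over all regenerative protocols.

We use several known ideas:

- relay binning [14] and decoding with receiver side information [15];
- the fact that separate decoders depend only on their marginal channels [16];
- polymatroidal and hypergraph flows [17], [18];
- Dijkstra-type anypath recursions [19];
- the truncation argument of Stein and Weiss for sums of weak-$L^1$ functions [20].

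### B. Our Contributions

All results concern fixed time-division schedules and long blocks.

- For any $K$, we lower-bound the AP's energy over all regenerative protocols, and attain the bound under the downlink condition (6) (Theorem 1). No search over relay sets or orders is needed.
- We extend the threshold structure of [1] to $K$ users and arbitrary routes, under strict feasibility (Theorem 2).
- In the harvest-then-offload setting of [1], without (6), we give a multihop design. It is optimal among regenerative protocols for $K\le2$, and within a rate factor $(1+o(1))\ln K$ of them in general (Theorem 3).
- We show that this factor is tight for the design. We also show that pairing can cost $\Omega(K^\alpha)$ times more energy, where $\alpha$ is the path-loss exponent.

Section II gives the model, Section III the solution and Section IV the comparisons. Sections V and VI contain extensions and conclusions.

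## II. SYSTEM MODEL AND PROBLEM FORMULATION

The AP is node $0$ and the users form $\mathcal K=\{1,\dots,K\}$. The power gain from node $i$ to the information receiver of node $k$ is $h_{ik}\ge0$, with $h_{i0}>0$. Gains are known and constant during a block of length $T$. The bandwidth is $B$, and receiver noises are independent, white and complex Gaussian with power $N_0$. Define

$$r(y)=B\log_2(1+y/N_0),\qquad R(t,y)=t\,r(y/t),\qquad R(0,y)=0. \tag{1}$$

The function $R$ is continuous, nondecreasing, concave and positively homogeneous, hence superadditive.

### A. Computation Task and Energy Model

User $i$ has $I_i$ input bits and offloads $L_i$ of them. Its deadline forces $L_i\ge M_i$, where $0\le M_i\le I_i$. Each locally computed bit costs $c_i$ joules. In the notation of [1], these parameters are $M_i^+$ and $C_iQ_i$.

The AP radiates energy $E$ at power at most $P$, and user $i$ harvests $b_iE$, where $b_i>0$. If user $i$ transmits for time $t_i$ with energy $e_i$, we require

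$$E/P+\textstyle\sum_i t_i\le T, \tag{2a}$$
$$e_i+c_i(I_i-L_i)\le b_iE, \tag{2b}$$
$$M_i\le L_i\le I_i. \tag{2c}$$

As in [1], local computing is charged per block, and the costs of decoding, edge computing and returning results are neglected. Unlike [1], we allow the energy signal to be modulated. Any fixed power split between harvesting and decoding is absorbed into $b_i$ and $h_{0i}$.

### B. User Cooperation Model

To give Shannon rates their usual meaning, scale the block by $m\to\infty$. We omit integer rounding. Fix $\theta\in(0,1)$, and let user $i$ hold a string $W_i$ of $\theta mL_i$ independent uniform bits.

A *protocol* has a predetermined schedule that gives each channel use to at most one node, while the others listen. Each transmitted symbol is a function of the node's own bits and past observations. The AP radiates $mE$ joules and finally estimates $W=(W_i)$. User $i$ is given at most $mt_i$ seconds. It never transmits more than $me_i$ joules in total, nor energy that it has not yet harvested.

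A sequence of protocols is *regenerative* if there are deterministic functions $\bar X_0(W),\dots,\bar X_K(W)$ such that, with probability tending to one, every node $i$ transmits $\bar X_i(W)$ and the AP recovers $W$. This covers DF with arbitrary splitting, superposition, binning, accumulation and network coding. It excludes amplify-and-forward and compress-and-forward.

A protocol is *one-way* if, as in [1], the AP only sends an unmodulated energy signal at the start of the block.

### C. Problem Formulation

A tuple $(E,\mathbf t,\mathbf e,\mathbf L)$ satisfying (2) is *achievable* if a regenerative sequence exists for every $\theta<1$. Our problem is

$$\text{(P1):}\qquad E^*=\inf\{E:\ (E,\mathbf t,\mathbf e,\mathbf L)\text{ is achievable}\}.$$

Infeasible problems have value $+\infty$.

*Remark 1 (The Power Cap):* The energy problem in [1] has no cap, and it then has no minimizer when $M_1,M_2>0$. Given a feasible schedule, halve the WPT time, double its power, and lengthen the offloading slots. Since $R(t,y)$ strictly increases in $t$ for $y>0$, both users now need less energy, so $E$ can be lowered. Thus minimum energy and minimum power are different problems, contrary to [1, Theorem 3]. We rely on no result of [1].

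## III. THE FLOW-AND-PRICE METHOD FOR COOPERATIVE MEC

### A. Two Convex Programs

A *slot* $s=(i,A_s)$ consists of a transmitting user $i=i(s)$ and a receiver set $A_s$ containing $0$ but not $i$. We consider two *designs*, or collections of slots.

- The *echo design* has one slot per user, with all other nodes as receivers.
- The *one-way design* has the slots $(i,\{0\})$, and $(i,\{j,0\})$ for each user $j$ with $h_{ij}>h_{i0}$.

Slot $s$ uses time $t_s\ge0$ and energy $e_s\ge0$. It assigns $f_{sk}\ge0$ bits to each $k\in A_s$, and $f_{sk}=0$ otherwise. The totals over the slots of user $i$ are $t_i$ and $e_i$. A *flow* for $\mathbf L$ is such an allocation with

$$\sum_{s:\,i(s)=i}\ \sum_k f_{sk}-\sum_s f_{si}=L_i,\qquad i\in\mathcal K, \tag{3}$$

$$\sum_{k\in A_s:\ h_{ik}\le h_{ij}}f_{sk}\le R(t_s,e_sh_{ij}),\qquad s=(i,A_s),\ j\in A_s. \tag{4}$$

In (4), each receiver decodes its own share and those of the weaker receivers. It will learn the stronger receivers' shares by other means. For either design, consider

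$$\text{(P2):}\qquad \min E\quad\text{s.t. (2), (3), (4)}.$$

Denote the optimal values by $E^{\rm e}$ (echo) and $E^{\rm o}$ (one-way). Both programs have compact convex feasible sets, $O(K^2)$ variables, and $O(K^2)$ linear or exponential-cone constraints.

### B. The Minimum Transmit Energy

For $i\in S\subseteq\mathcal K$, let $\bar h_i(S)=\max_{k\notin S}h_{ik}$, where the maximum includes the AP.

**Lemma 1:** Every achievable tuple satisfies

$$\sum_{i\in S}L_i\le\sum_{i\in S}R\big(t_i,e_i\bar h_i(S)\big)\qquad\text{for all }S\subseteq\mathcal K. \tag{5}$$

*Proof:* See Appendix A.

The ordinary cut-set bound has the sum of the gains in place of their maximum.

**Lemma 2:** Condition (5) holds if and only if the echo design has a flow for $\mathbf L$ with resources $(\mathbf t,\mathbf e)$.

*Proof:* See Appendix B.

**Lemma 3:** Every feasible point of the one-way program is achievable by one-way protocols. Every feasible point of the echo program is achievable if

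$$\frac{P}{N_0}\sum_{i\in\mathcal K}b_ih_{i0}\le\ln\Big(1+\frac{P}{N_0}\min_{i\in\mathcal K}h_{0i}\Big). \tag{6}$$

*Proof:* See Appendix C.

**Theorem 1 (Minimum Energy Over All Regenerative Protocols):** For every $K$, we have $E^{\rm e}\le E^*\le E^{\rm o}$. If (6) holds, then

$$E^*=E^{\rm e}.$$

*Proof:* By Lemmas 1 and 2, every achievable tuple extends to a feasible point of the echo program. Lemma 3 gives the upper bounds. ∎

*Remark 2 (Meaning of the Downlink Condition):* The left side of (6) contains round-trip gains, while the right side contains a single downlink gain. Take the parameters of [1, Section IV] without fading or splitting loss: gains $10^{-3}d^{-2}$, efficiency $0.8$ and $N_0=10^{-8}$ W. For ten users between 6 m and 10 m from the AP, (6) follows from $0.618P\le\ln(1+1000P)$. This holds for all $P\le15$ W.

### C. Optimal Offloading Decisions With Power Allocation

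Fix either design. Assign a price $\eta\ge0$ to time and a price $w_i\ge0$ to the energy of user $i$. Given node values $V_k\in[0,\infty]$ with $V_0=0$, define for $s=(i,A_s)$

$$H_s(v)=\max\{h_{ik}:k\in A_s,\ V_k\le v\},\qquad \Phi_s(u,p)=\int_0^u r\big(pH_s(v)\big)\,dv, \tag{7}$$

$$u_s=\max\{u\ge0:\ \Phi_s(u,p)\le\eta+w_ip\ \text{ for all }p\ge0\}. \tag{8}$$

The integral is a finite sum, and $u_s$ is finite because $H_s\ge h_{i0}>0$.

**Algorithm 1: Delivery Cost per Bit**

1. Set $V_0=0$. Set $V_i=\infty$ for every user and call it unsettled.
2. Compute $u_s$ for the slots of the unsettled users.
3. Choose a slot with the smallest $u_s$, set $V_{i(s)}=u_s$, and settle $i(s)$.
4. Repeat steps 2 and 3 until all users are settled.

Unless stated otherwise, $V_i$, $H_s$ and $\Phi_s$ now refer to the final values.

**Lemma 4:** We have $\Phi_s(V_i,p)\le\eta+w_ip$ for every slot $s$ of user $i$ and every $p\ge0$. For any $\mathbf L\ge0$, the infimum of $\sum_i(\eta t_i+w_ie_i)$ over flows for $\mathbf L$ equals $\sum_iV_iL_i$.

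*Proof:* See Appendix D.

Define

$$G(\mathbf w,\eta)=\sum_i\min\{V_iI_i,\ V_iM_i+w_ic_i(I_i-M_i)\}-\eta T. \tag{9}$$

**Theorem 2 (Optimal Offloading, Powers and Routes):** For either design, the value of (P2) is

$$\sup\Big\{G(\mathbf w,\eta):\ \mathbf w\ge0,\ \eta\ge0,\ \textstyle\sum_ib_iw_i=1+\eta/P\Big\}. \tag{10}$$

Suppose some feasible point satisfies (2a) strictly. Then the supremum is attained. For any maximizing prices, every optimal solution of (P2) has the following properties.

1) The offloaded size is $L_i=I_i$ if $V_i<w_ic_i$, and $L_i=M_i$ if $V_i>w_ic_i$.

2) No data moves to a costlier node: $f_{sk}=0$ if $V_k>V_{i(s)}$.

3) If $\eta>0$, then in every slot $s=(i,A_s)$ with $t_s>0$, the power $p_s=e_s/t_s$ is the unique positive root of

$$\frac{B}{\ln2}\int_0^{V_i}\frac{H_s(v)}{N_0+pH_s(v)}\,dv=w_i, \tag{11}$$

and the data is split according to

$$\sum_{k:\,V_k\le v}f_{sk}=t_s\,r\big(p_sH_s(v)\big),\qquad 0\le v<V_i. \tag{12}$$

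Moreover, $\eta>0$ whenever all $M_i>0$.

*Proof:* See Appendix E.

*Remark 3 (Relation to the Two-User Thresholds):* Let $i$ be settled first, with $\eta,w_i>0$. Then $V_i=\min_{p>0}(\eta+w_ip)/r(ph_{i0})$. With the priority indicator $\mu_i=Bh_{i0}c_i/(N_0\ln2)$ of [1], the test $V_i<w_ic_i$ becomes

$$\mu_i>1\quad\text{and}\quad\mu_i\ln\mu_i-\mu_i+1>\frac{\eta h_{i0}}{w_iN_0}.$$

The near-user threshold in [1, Theorem 1] results from the particular prices $w_i\propto h_{i0}$ and $\eta=P\sum_ib_iw_i$. For energy minimization, the prices must instead maximize (10).

*Remark 4 (Computation):* Interior-point methods solve (P2) directly. Alternatively, one evaluation of $G$ needs $O(K^2)$ values of (8), each found by two nested scalar searches. Once the powers are fixed by (11), the times and any ties are determined by a linear program.

### D. Operation Without Echo

Write $E^{\rm o}(\gamma)$ for the one-way value when $r$ is replaced by $\gamma r$. Let $\Gamma_K\ge1$ solve $\Gamma=1+\ln(K\Gamma)$, so that $\Gamma_K=\ln K+\ln\ln K+O(1)$.

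**Theorem 3 (Guarantees for Harvest-Then-Offload):** The following statements hold whether or not (6) does.

1) If each user $i$ has at most one other user $j$ with $h_{ij}>h_{i0}$, then $E^*=E^{\rm o}$. In particular, this holds for $K\le2$.

2) For every $K$ and all gains, $E^{\rm o}(\Gamma_K)\le E^*\le E^{\rm o}(1)$.

*Proof:* See Appendix F.

*Remark 5 (Optimality of the Two-User Protocol):* For $K=2$, cancelling cyclic flow leaves at most one relay, and the slots of each user can be merged by superadditivity. What remains is direct transmission or the rate constraints of [1] for a suitable choice of relay. Hence no regenerative protocol improves on that scheme once its resources are allocated by (P2).

## IV. PERFORMANCE COMPARISON

The comparisons are analytical. Choose units with $B/(N_0\ln2)=1$, so that $R(t,y)\le y$ and $R(t,y)\to y$ as $t\to\infty$. Let $K\ge2$ and give only user $K$ a task, with $I_K=M_K=1$.

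### A. Tightness of the Logarithmic Factor

**Proposition 1:** There are instances in which $E^{\rm o}(\gamma)\le E^*$ requires $\gamma\ge(1-o(1))\ln K$.

*Proof:* Let $a_n=\sum_{l=1}^n1/l$. Set $h_{jk}=1/|j-k|$ between users, $h_{10}=a_K$, $h_{j0}=K^{-2}$ for $j\ge2$, and $b_j=1/a_{K-j+1}$.

Let users $K,K-1,\dots,1$ send the whole message in turn, with independent Gaussian codebooks and $e_j=b_jE$. By accumulation [8], node $k$ can decode if $\sum_{j>k}R(t_j,e_jh_{jk})>1$. For $1\le k<K$,

$$\sum_{j>k}e_jh_{jk}\ge\frac{E}{a_{K-k}}\sum_{j>k}\frac1{j-k}=E,$$

and $e_1h_{10}=E$. Thus $E^*\le1+1/K$ for large $T$.

Now take a one-way flow with rates $\gamma r$, so that $f_{sk}\le\gamma e_sh_{ik}$. Put $\phi_0=0$ and $\phi_j=j-1$ for users. Each slot has at most one user as a receiver, so (3) and (2b) give

$$K-1=\sum_{s,k}f_{sk}(\phi_{i(s)}-\phi_k)\le\gamma\Big(1+\frac1K\Big)E\sum_{n=1}^K\frac1{a_n}.$$

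The last sum is $(1+o(1))K/\ln K$. Hence $\gamma E^{\rm o}(\gamma)\ge(1-o(1))\ln K$. ∎

### B. The Effect of Path Loss

**Proposition 2:** Place user $j$ at distance $j$ on a ray from the AP, with gains $d^{-\alpha}$ and $b_j=j^{-\alpha}$, where $\alpha>0$. For large $T$, any regenerative protocol in which user $K$ has only one transmitting partner needs energy at least $4^{-\alpha-1}K^\alpha E^{\rm o}$.

*Proof:* Forwarding between neighbors gives $E^{\rm o}\le2K^\alpha$ for large $T$. Let $j$ be the partner. If $j\le K/2$, then (5) with $S=\mathcal K\setminus\{j\}$ gives $1\le EK^{-\alpha}(K/2)^{-\alpha}$. Otherwise $S=\mathcal K$ gives $1\le2E(K/2)^{-2\alpha}$. In both cases $E\ge\frac12(K/2)^{2\alpha}$. ∎

## V. EXTENSIONS

- *Adjustable CPU frequency*—Lemmas 1–3 do not use linearity of the local computing energy. Theorem 1 therefore holds with any nonnegative continuous convex cost in (2b).
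- *Minimum transmit power*—Feasibility of (P2) is monotone in $P$. Bisection gives the least power that supports either design.
- *Remaining cases*—For general gains and $K\ge3$, we do not determine the exact optimum of one-way protocols, or the value of $E^*$ when (6) fails. Non-regenerative relaying and simultaneous transmissions are outside our theorems. The construction in Appendix C may use exponentially many codewords in $K$, so we make no finite-blocklength claim.

## VI. CONCLUSION

Under the downlink condition (6), one convex program of size $O(K^2)$ gives the minimum AP energy over all regenerative time-division protocols. Its solution has a threshold structure under strict feasibility. Without echo, a multihop design is optimal in this class for two users and within a logarithmic rate factor for any number of users.

## APPENDIX A
## PROOF OF LEMMA 1

*Step 1: The joint law of the noises may be changed.* Let $\varepsilon_m\to0$ be the failure probability and $Z_k$ the noise sequence of node $k$. Feed node $k$ the observations it would receive if all other nodes sent their signals $\bar X_i(W)$. Let $\mathcal O_k$ be the event that it then produces $\bar X_k(W)$ and, if $k=0$, decodes $W$. This event depends only on $(W,Z_k)$.

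By induction over channel uses, the actual run succeeds exactly when all $\mathcal O_k$ occur. Hence $\Pr(\mathcal O_k^c)\le\varepsilon_m$. Consider any other joint law of the noises that is independent of $W$ and preserves the law of each $Z_k$. By the union bound, the same protocol fails under it with probability at most $(K+1)\varepsilon_m$.

*Step 2: A degraded coupling.* Fix $S$. At a channel use $n$ with transmitter $i\in S$, choose a node outside $S$ with gain $\bar h=\bar h_i(S)$. Write its observation as $Y_n^*=\sqrt{\bar h}X_n+Z_n^*$. Give every other $k\notin S$ the noise

$$\sqrt{h_{ik}/\bar h}\;Z_n^*+\sqrt{1-h_{ik}/\bar h}\;Z'_{kn},$$

where the $Z'_{kn}$ are fresh independent noises of power $N_0$. The law of each $Z_k$ is unchanged. The observation of $k$ is now a function of $Y_n^*$ and $Z'_{kn}$.

Let $Q$ collect all the independent noise variables other than the $Z_n^*$. The nodes outside $S$, including the AP, can be simulated from $(W_{\mathcal K\setminus S},Q,Y^*)$.

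*Step 3: The information bound.* By Step 1 and Fano's inequality,

$$\theta m\sum_{i\in S}L_i\le I(W_S;Y^*\mid W_{\mathcal K\setminus S},Q)+o(m).$$

The symbol $X_n$ is determined by $W$, $Q$ and the earlier $Y^*$, and $Z_n^*$ is independent of these. The chain rule and the Gaussian maximum-entropy bound therefore bound the mutual information by

$$\sum_{i\in S}\ \sum_{n\text{ assigned to }i}\log_2\Big(1+\frac{\bar h_i(S)\,\mathbb E|X_n|^2}{N_0}\Big).$$

User $i$ has at most $mBt_i$ channel uses, and $\sum_n|X_n|^2\le mBe_i$ on every run. By Jensen's inequality, its inner sum is at most $mR(t_i,e_i\bar h_i(S))$. Divide by $m$, and let $m\to\infty$ and then $\theta\to1$. ∎

## APPENDIX B
## PROOF OF LEMMA 2

Given a flow, sum (3) over $S$. This bounds $\sum_{i\in S}L_i$ by the flow leaving $S$. By (4), user $i$ contributes at most $R(t_i,e_i\bar h_i(S))$ to that flow.

Conversely, assume (5). For user $i$, list the other nodes as $k_1,\dots,k_K$ in nonincreasing order of gain. Build a path

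$$i\to(i,1)\to\dots\to(i,K),$$

giving the arc into $(i,l)$ capacity $R(t_i,e_ih_{ik_l})$. Add arcs $(i,l)\to k_l$ of infinite capacity. Add a source with an arc of capacity $L_i$ to each user, and take the AP as the sink.

Consider a finite cut whose source side contains the user set $S$. For $i\in S$, let $k_l$ be its first receiver outside $S$. Then $(i,l)$ is on the sink side, so one of the first $l$ arcs of its path is cut. That arc has capacity at least $R(t_i,e_i\bar h_i(S))$. The source arcs of the users outside $S$ are also cut. By (5), the total capacity is at least $\sum_{i\in\mathcal K}L_i$.

By the max-flow min-cut theorem, some flow saturates all source arcs. For the slot $s$ of user $i$, let $f_{sk_l}$ be its value on $(i,l)\to k_l$. Conservation gives (3), and the path capacities give (4). ∎

## APPENDIX C
## PROOF OF LEMMA 3

Subtracting flow around a directed cycle preserves (3) and (4). We may therefore assume that the graph of positive flows is acyclic. Let $F_i$ be the total outflow of user $i$. A string of *size* $\ell$ will mean $\theta m\ell$ bits.

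*The procedure.* Suppose user $i$ knows a string $U$ of size $\ell>0$. The procedure $\mathrm{SEND}(i,U)$ splits it into substrings $U_{sk}$ of sizes $\ell f_{sk}/F_i$. For each slot $s$ of $i$ with positive flow, it performs two steps.

1. User $i$ encodes all the $U_{sk}$ of this slot jointly, using a fresh random Gaussian codebook. The duration is $m\ell t_s/F_i$ and the power is slightly below $e_s/t_s$. A codeword with energy above $m\ell e_s/F_i$ is replaced by zero. The receivers store their observations.
2. The receivers with $f_{sk}>0$ act in nonincreasing order of gain. Receiver $k$ uses the substrings of the earlier receivers as side information and decodes the rest. If $k$ is a user, $\mathrm{SEND}(k,U_{sk})$ then runs to completion. If $k=0$ in the echo design, the AP broadcasts $U_{s0}$.

By induction on the acyclic graph, the procedure terminates. On return the AP knows $U$, and in the echo design every user does too. This supplies the side information in step 2. In the one-way design only the AP ever needs side information, so no broadcast is required.

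*Reliability.* By (4), the part unknown to receiver $k$ has size at most $(\ell/F_i)R(t_s,e_sh_{ik})$. Given the side information, the candidate codewords form a random Gaussian codebook. Since $\theta<1$, its rate is below the capacity to $k$ when the power backoff is small. The Gaussian coding theorem [16] gives vanishing error probability.

The number of decoding steps does not depend on $m$. A union bound on the first error therefore yields fixed codebooks with vanishing total error. Without errors, every signal is a function of $W$, so the protocol is regenerative.

*User resources.* Run $\mathrm{SEND}(i,W_i)$ for each $i$ with $L_i>0$. The total size $z_i$ handled by user $i$ satisfies

$$z_i=L_i+\sum_{s:\,f_{si}>0}z_{i(s)}f_{si}/F_{i(s)}.$$

By (3) and acyclicity, $z_i=F_i$. Slot $s$ thus uses at most time $mt_s$ and energy $me_s$. Placing WPT first completes the one-way case.

*Echo resources.* The AP can broadcast to all users at any rate below $R_0=r(P\min_ih_{0i})$, using constant-energy codewords of power $P$. Every data bit is echoed once. By (5) with $S=\mathcal K$, then (2b) and (6),

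$$\sum_iL_i\le\frac{B}{N_0\ln2}\sum_ie_ih_{i0}\le\frac{BE}{N_0\ln2}\sum_ib_ih_{i0}\le\frac{E}{P}R_0 .$$

At rate $\theta R_0$, the echoes therefore fit into the WPT time $mE/P$. The AP fills the remainder with an unmodulated signal.

*Energy causality.* Divide the block into $N$ equal rounds, each running the construction at scale $m/N$. In the first round, only transfer energy. By the end of round $n$, user $i$ has transmitted at most $(n-1)me_i/N$ joules. It had harvested $(n-1)mb_iE/N$ joules before that round, which is at least as much. The data is reduced by the factor $1-1/N$, and $\theta(1-1/N)$ can be arbitrarily close to one. ∎

## APPENDIX D
## PROOF OF LEMMA 4

Settling user $a$ changes each $H_s(v)$ only for $v\ge V_a$. Every remaining $u_s$ therefore stays at least $V_a$, so the settled values are nondecreasing. When $i$ is settled, all its slots satisfy $\Phi_s(V_i,p)\le\eta+w_ip$. Later steps leave $H_s$ unchanged on $[0,V_i)$, which proves the first claim.

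For any flow, (3), (4) and the first claim give, with $i=i(s)$,

$$\begin{aligned}
\sum_jV_jL_j&=\sum_{s,k}f_{sk}(V_i-V_k)\le\sum_s\int_0^{V_i}\sum_{k:\,V_k\le v}f_{sk}\,dv\\
&\le\sum_s\int_0^{V_i}R\big(t_s,e_sH_s(v)\big)\,dv\le\sum_s(\eta t_s+w_ie_s).
\end{aligned}\tag{13}$$

For the reverse bound, note that flows can be scaled and added, by homogeneity and superadditivity of $R$. It suffices to deliver one bit from user $i$ at cost arbitrarily close to $V_i$. We use induction in the settling order.

Take the slot $s$ that settled $i$, with $H_s$ and $\Phi_s$ as they were at that time. They involve only the AP and earlier users. For any $u>V_i$, there is $p>0$ with $\Phi_s(u,p)>\eta+w_ip$.

Run the slot for one second at power $p$. Consider each jump of the step function $v\mapsto r(pH_s(v))$ on $[0,u)$, counting its initial value as a jump at $0$. Assign the jump size to a node $k$ with $V_k=v$ and $h_{ik}=H_s(v)$. These nodes have increasing gains and their partial sums telescope, so (4) holds. Also $\Phi_s(u,p)=\sum_kf_{sk}(u-V_k)$, whence

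$$\eta+w_ip+\sum_kf_{sk}V_k<u\sum_kf_{sk}.$$

By induction, each receiver delivers its share at a cost per bit arbitrarily close to $V_k$. The total cost per bit can thus be made less than $u$. Let $u\downarrow V_i$. ∎

## APPENDIX E
## PROOF OF THEOREM 2

Let $\nu(\mathbf z)$ be the value of (P2), with $E$ real, after adding $\mathbf z\in\mathbb R^{K+1}$ to the right sides of (2a) and (2b). This function is convex, and it is finite when all entries of $\mathbf z$ are large. The constraints are closed, and the feasible sets are uniformly bounded for bounded $\mathbf z$. Hence $\nu$ is lower semicontinuous and never $-\infty$.

A proper lower semicontinuous convex function equals its biconjugate [21, Theorem 12.2]. Thus $\nu(\mathbf 0)$, even if infinite, is the supremum over $\mathbf w,\eta\ge0$ of the infimum of

$$\mathcal L=E\Big(1+\frac\eta P-\sum_ib_iw_i\Big)+\sum_i\big[\eta t_i+w_ie_i+w_ic_i(I_i-L_i)\big]-\eta T$$

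subject to (2c), (3) and (4). The infimum is $-\infty$ unless the coefficient of $E$ vanishes. In that case Lemma 4 reduces it to

$$\min_{M_i\le L_i\le I_i}\ \sum_i\big[V_iL_i+w_ic_i(I_i-L_i)\big]-\eta T=G(\mathbf w,\eta). \tag{14}$$

This proves (10).

If (2a) has slack at a feasible point, a small increase of $E$ makes (2a) and (2b) all strict. By Slater's condition, maximizing prices exist, and every optimal solution minimizes $\mathcal L$ at those prices. It therefore attains the minimum in (14), which gives 1). It also attains equality throughout (13), whose first inequality gives 2).

If $t_s>0$, equality in the last step of (13) reads $\Phi_s(V_i,p_s)=\eta+w_ip_s$. For $\eta>0$, this forces $V_i,p_s>0$. Then $p_s$ is the interior maximizer of the strictly concave function $\Phi_s(V_i,p)-w_ip$, which gives (11). Equality in the middle step gives (12) for almost every $v$. Both sides are right-continuous, so it holds for all $v<V_i$.

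Finally, suppose all $M_i>0$ and $\eta=0$. Some $w_i$ is positive. The bound $r(y)\le By/(N_0\ln2)$ and (8) then give $V_i>0$. Since $M_i>0$, user $i$ has a slot with $t_s,p_s>0$. The strictly concave function $\Phi_s(V_i,p)-w_ip$ would be nonpositive and vanish at both $0$ and $p_s$, which is impossible. ∎

## APPENDIX F
## PROOF OF THEOREM 3

1) Users $j$ with $h_{ij}\le h_{i0}$ never affect $H_s$. Under the hypothesis, the echo slot of user $i$ therefore has the same $H_s$ as its largest one-way slot. Its other one-way slot, if any, has no smaller $u_s$. Algorithm 1 returns the same values for both designs at all prices. By (10), $E^{\rm e}=E^{\rm o}$, and Theorem 1 applies.

2) Fix the prices. Let $D_i$ and $V_i$ be the outputs of Algorithm 1 for the one-way and echo designs, respectively. Whenever $D_k<D_i$,

$$(D_i-D_k)\,r(ph_{ik})\le\eta+w_ip\qquad\text{for all }p\ge0. \tag{15}$$

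To see this, apply Lemma 4 to the slot $(i,\{k,0\})$ if $h_{ik}>h_{i0}$, and to $(i,\{0\})$ otherwise. In either case $H_s(v)\ge h_{ik}$ for $v\ge D_k$.

Take any echo flow carrying one bit from user $a$. Put $y_j=\eta t_j+w_je_j$ and $y=\sum_jy_j$. We claim that $y\ge D_a/\Gamma_K$, and may assume $y<D_a$.

For $0\le v<D_a$, the set $S=\{j:D_j>v\}$ contains $a$, and every node outside it has $D_k\le v$. Lemma 2 and (15) give

$$1\le\sum_{j\in S}R\big(t_j,e_j\bar h_j(S)\big)\le\sum_{j\in S}\frac{y_j}{D_j-v}.$$

The last sum remains at least $1$ if each term is truncated at $1$. Integrate over $v\in[0,D_a)$. For each $j$, the positive values of $D_j-v$ fill an interval of length at most $D_a$, and $\min\{1,y_j/z\}$ is nonincreasing in $z$. Hence

$$D_a\le\sum_j\int_0^{D_a}\min\Big\{1,\frac{y_j}z\Big\}dz=\sum_jy_j\Big(1+\ln\frac{D_a}{y_j}\Big),$$

where terms with $y_j=0$ vanish. In particular $y>0$. By concavity, the right side is at most $y\,(1+\ln(KD_a/y))$.

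Thus $\gamma=D_a/y>1$ satisfies $\gamma-\ln\gamma\le1+\ln K$. The left side increases for $\gamma\ge1$, so $\gamma\le\Gamma_K$. This proves the claim, and Lemma 4 gives $V_a\ge D_a/\Gamma_K$.

By Lemma 4 again, replacing $r$ by $\Gamma_Kr$ changes the one-way values to $D_a/\Gamma_K$. The expression (9) is nondecreasing in each node value. Taking the supremum in (10) yields $E^{\rm o}(\Gamma_K)\le E^{\rm e}$, and Theorem 1 completes the proof. ∎
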